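# Reducing Borwein's and Benson's Definitions of Proper Efficiency to Each Other by Transforming the Criteria

Claude

*Autonomous unpublished manuscript*

Benson strengthened Borwein's definition of proper efficiency and showed that the two definitions can differ on nonconcave problems. We ask whether either definition becomes the other after a transformation of the criteria. The transformation must be the same for all problems, but it may lead to any finite number of criteria, ordered by any closed convex cone. Let the domination cone $S$ be a nontrivial, pointed, closed convex cone in $\mathbf R^p$. We show that Benson's definition always reduces to Borwein's, by a polynomial map which adds two criteria. In contrast, Borwein's definition reduces to Benson's if and only if $S$ is polyhedral, even when discontinuous maps are allowed. If $S$ has interior points and only problems with outcomes in $S$ are considered, then a continuous reduction of Borwein's definition to Benson's with exactly $p$ criteria exists if and only if $S$ is a symmetric cone.

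## 1. INTRODUCTION

Let $S\neq\{0\}$ be a closed convex cone in $\mathbf R^p$, $p\ge2$, and write $z\ge_S y$ or $y\le_S z$ when $z-y\in S$. Given a nonempty set $X\subseteq\mathbf R^n$ and an arbitrary criterion function $f\colon X\to\mathbf R^p$, consider the problem

$$VMAX\colon f(x)\ \text{ subject to } x\in X \tag{P}$$

with domination cone $S$. The points of $Y=f(X)$ are its *outcomes*.

DEFINITION 1.1. An outcome $y\in Y$ is *efficient* if $Y\cap(y+S)=\{y\}$.

For a set $C$, let $P(C)=\{\lambda v\mid \lambda\ge0,\ v\in C\}$. For $y\in C$, the tangent cone $T(C,y)$ consists of all limits $\lim\lambda_i(v^i-y)$ with $\lambda_i\ge0$, $v^i\in C$ and $v^i\to y$.

DEFINITION 1.2 (Borwein [3], Benson [2]). An efficient outcome $y$ is *Borwein proper* in $Y$ if $T(Y-S,y)\cap S=\{0\}$. It is *Benson proper* in $Y$ if $\operatorname{cl}P(Y-S-y)\cap S=\{0\}$.

The same terms are applied to a solution $x$ whose outcome is $y$. If $S$ contains a line, no solution is proper in either sense. We therefore assume throughout that $S$ is pointed.

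Benson [2] showed that his requirement implies Borwein's, that the two agree for concave problems, and that his is equivalent to Geoffrion's [6] when $S=\mathbf R^p_+$. He also gave an example in which every efficient solution is Borwein proper and none is Benson proper. Further comparisons of such definitions, for given criteria and a given cone, were made by Henig [8] and by Guerraggio, Molho, and Zaffaroni [7].

The discrepancy in Benson's example disappears when each criterion $f_j$ is replaced by $\arctan f_j$. One may therefore ask whether the two definitions describe different concepts, or one concept in different coordinates. More exactly, is there a single map $\Phi$ such that, for every problem, the proper solutions for $f$ in one sense are the proper solutions for $\Phi\circ f$ in the other? To our knowledge this question has not been considered.

Two lines of earlier work are close to it. Zarepisheh and Pardalos [18] and Zamani and Soleimani-damaneh [17] give sufficient conditions for a transformation to preserve Geoffrion's proper solutions. Neussel and Stein [13] show, under mild assumptions, that monotone transformations which preserve efficiency for the orthant act componentwise. These results preserve one definition and do not convert it into another. For general cones, order isomorphisms are described by Artstein-Avidan and Slomka [1] and by Lemmens, van Gaans, and van Imhoff [11], continuing work of Alexandrov, Zeeman, and Noll and Schäffer. Their rigidity theorems concern bijections between upper sets. Our maps may raise the dimension and have arbitrary images, and then nonlinear order embeddings exist for every cone.

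In Section 2 we define a reduction of one definition to the other. In Section 3 we reduce Benson's definition to Borwein's for every $S$. In Section 4 we prove our main result, that the opposite reduction exists exactly when $S$ is polyhedral. For $S$ with interior points, we also find the least number of new criteria when the new cone is polyhedral. In Section 5 we treat problems whose outcomes lie in $S$, where a theorem of Walsh [15] leads to the symmetric cones. Section 6 contains concluding remarks.

## 2. THE DEFINITION OF A REDUCTION

Let $D$ be either $\mathbf R^p$ or $S$. Let $q$ be any positive integer, $K\neq\{0\}$ a closed convex cone in $\mathbf R^q$, and $\Phi\colon D\to\mathbf R^q$ any map. When $f(X)\subseteq D$, we may form the problem

$$VMAX\colon \Phi(f(x))\ \text{ subject to } x\in X \tag{P$_\Phi$}$$

with domination cone $K$.

DEFINITION 2.1. The pair $(\Phi,K)$ *reduces Borwein's definition to Benson's on $D$* if, for every problem (P) with $f(X)\subseteq D$, the Borwein proper solutions of (P) are exactly the Benson proper solutions of (P$_\Phi$). A reduction of Benson's definition to Borwein's is defined by exchanging the two names. When $D$ is not mentioned, $D=\mathbf R^p$.

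Every nonempty $Y\subseteq D$ is an outcome set, since $f$ may be the identity. We may thus argue with outcomes alone.

Using the Euclidean norm, put

$$\rho_S(d)=\operatorname{dist}(d,S),\qquad r(d)=\min\{1,\|d\|\}.$$

The next lemma expresses both definitions as growth conditions. Conditions of this kind are familiar from Borwein and Zhuang [4] and Zaffaroni [16]. We include a proof of the form that we need.

LEMMA 2.1. *Let $y\in Y\subseteq\mathbf R^p$.*

(a) *$y$ is Benson proper if and only if there is an $M>0$ such that $\|d\|\le M\rho_S(d)$ for all $d\in Y-y$.*

(b) *$y$ is Borwein proper if and only if there is an $M>0$ such that $r(d)\le M\rho_S(d)$ for all $d\in Y-y$.*

*Proof.* Either inequality implies that $y$ is efficient. Suppose that $\lambda_i(d^i-s^i)\to s\in S$, where $\lambda_i\ge0$, $d^i\in Y-y$ and $s^i\in S$. Then

$$\lambda_i\rho_S(d^i)\le\|\lambda_id^i-\lambda_is^i-s\|\to0 .$$

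The inequality in (a) gives $\lambda_id^i\to0$. In (b) we may also assume that $d^i-s^i\to0$. Then $\rho_S(d^i)\to0$, so $r(d^i)=\|d^i\|$ for large $i$, and again $\lambda_id^i\to0$. In both cases $s=-\lim\lambda_is^i\in-S$, so $s=0$.

If the inequality in (a) fails for every $M$, there are nonzero $d^i\in Y-y$ with $\rho_S(d^i)/\|d^i\|\to0$. Any cluster point of $d^i/\|d^i\|$ is a unit vector in $\operatorname{cl}P(Y-S-y)\cap S$.

If the inequality in (b) fails for every $M$, there are nonzero $d^i\in Y-y$ with $\varepsilon_i=\rho_S(d^i)/r(d^i)\to0$. Let $s^i$ be the point of $S$ nearest to $d^i$, and let $t_i=(\sqrt{\varepsilon_i}+1/i)\,r(d^i)$. For large $i$ we have $0<t_i\le\|s^i\|$, so

$$v^i=y+d^i-\bigl(1-t_i/\|s^i\|\bigr)s^i\in Y-S .$$

Moreover $v^i\to y$ and $(v^i-y)/t_i-s^i/\|s^i\|\to0$. Hence $T(Y-S,y)\cap S$ contains a unit vector. ∎

In particular, the two definitions agree when $Y$ is bounded. When $Y$ is finite, both are equivalent to efficiency.

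LEMMA 2.2. *Let $(\Phi,K)$ be a reduction on $D$ in either direction. Then $K$ is pointed, $\Phi$ is injective, and for $y,z\in D$,*

$$z\ge_Sy\iff\Phi(z)\ge_K\Phi(y). \tag{2.1}$$

*Proof.* The point $y$ is proper in $\{y\}$, so $\Phi(y)$ is proper in $\{\Phi(y)\}$. Under either definition this says that $K\cap(-K)=\{0\}$. The outcome sets $\{y,z\}$ now show that $z-y\in S\setminus\{0\}$ if and only if $\Phi(z)-\Phi(y)\in K\setminus\{0\}$. If $\Phi(y)=\Phi(y')$, it follows that $y+(S\setminus\{0\})=y'+(S\setminus\{0\})$. Taking closures gives $y+S=y'+S$, so $y=y'$. This proves injectivity, and (2.1) follows. ∎

Thus a reduction automatically preserves the efficient solutions.

## 3. REDUCTION TO BORWEIN'S DEFINITION

Since $S$ is closed and pointed, there is a $w$ with $\langle w,s\rangle\ge\|s\|$ for all $s\in S$. Define

$$\Phi(y)=\bigl(y,\ \langle w,y\rangle+\langle w,y\rangle^3,\ 0\bigr)\in\mathbf R^{p+2}, \tag{3.1}$$

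$$K=\{(d,h,t)\in\mathbf R^p\times\mathbf R_+\times\mathbf R_+\mid \rho_S(d)\le h^{1/3}t^{2/3}\}. \tag{3.2}$$

The function $\rho_S$ is sublinear, and $h^{1/3}t^{2/3}$ is concave and positively homogeneous. Hence $K$ is a closed convex cone, and it is pointed because $S$ is.

THEOREM 3.1. *For every nontrivial, pointed, closed convex cone $S$, the pair (3.1), (3.2) reduces Benson's definition to Borwein's.*

*Proof.* Fix $y$ and a sequence of nonzero vectors $d^i$. Write

$$\Delta^i=\Phi(y+d^i)-\Phi(y)=(d^i,h_i,0),\qquad \delta_i=\|d^i\|,\qquad r_i=r(d^i).$$

By Lemma 2.1 it suffices to prove that $\rho_S(d^i)/\delta_i\to0$ if and only if $\rho_K(\Delta^i)/r(\Delta^i)\to0$. With $\tau=\langle w,y\rangle$ and $\sigma_i=\langle w,d^i\rangle$, we have

$$h_i=\sigma_i\bigl[1+3(\tau+\sigma_i/2)^2+\sigma_i^2/4\bigr]. \tag{3.3}$$

(i) Suppose that $\rho_S(d^i)=\varepsilon_i\delta_i$ with $\varepsilon_i\to0$. For large $i$ we have $\sigma_i\ge\delta_i/2$, so (3.3) gives $h_i\ge(\delta_i+\delta_i^3)/32$. Put $t_i=(\rho_S(d^i)^3/h_i)^{1/2}$. Then $(d^i,h_i,t_i)\in K$, and therefore

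$$\rho_K(\Delta^i)^2\le t_i^2\le\frac{32\,\varepsilon_i^3\delta_i^2}{1+\delta_i^2}\le32\,\varepsilon_i^3r_i^2\le32\,\varepsilon_i^3\,r(\Delta^i)^2 .$$

(ii) Suppose that $\rho_K(\Delta^i)/r(\Delta^i)\to0$. By (3.3), $|h_i|=O(\delta_i+\delta_i^3)$, so $r(\Delta^i)=O(r_i)$. Thus $\Delta^i$ lies within $\varepsilon_ir_i$ of a point of $K$, where $\varepsilon_i\to0$. Applying (3.2) to that point gives

$$\rho_S(d^i)\le\varepsilon_ir_i+(|h_i|+\varepsilon_ir_i)^{1/3}(\varepsilon_ir_i)^{2/3}.$$

Since $(\delta_i+\delta_i^3)r_i^2\le2\delta_i^3$, the right side is $O(\varepsilon_i^{2/3}\delta_i)$. Hence $\rho_S(d^i)/\delta_i\to0$. ∎

The cone (3.2) is not one of the usual domination cones, and this cannot be avoided. Following Lourenço [12], a closed convex cone $K$ is *amenable* if for each face $F$ there is a $\kappa$ such that $\rho_F\le\kappa\rho_K$ on $\operatorname{span}F$. Polyhedral cones, Lorentz cones and cones of positive semidefinite matrices are amenable [12].

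THEOREM 3.2. *Suppose that $S$ is not a half-line and that $(\Phi,K)$ reduces Benson's definition to Borwein's. Then $K$ is not amenable.*

*Proof.* Restricting $\Phi$ to $\operatorname{span}S$, we may assume that $S$ has interior points. For $y\le_Sz$, let $F(y,z)$ be the smallest face of $K$ containing $\Phi(z)-\Phi(y)$. By (2.1), $F(y,z)\subseteq F(y',z')$ whenever $y'\le_Sy\le_Sz\le_Sz'$. Choose $y^0\le_Sy^1$ so that $F=F(y^0,y^1)$ has the largest possible dimension. Then $\Phi(y^1)-\Phi(y^0)$ lies in the relative interior of $F$.

Given any $z$, choose $y'$ below both $z$ and $y^0$, and $z'$ above both $z$ and $y^1$. By maximality $F(y',z')=F$. Hence $\Phi(z)-\Phi(y')$ and $\Phi(y^1)-\Phi(y')$ lie in $F$, and so $\Phi(z)-\Phi(y^1)\in\operatorname{span}F$.

Let $s\ne0$ be a boundary point of $S$. Choose $v\neq0$ with $\langle v,\cdot\rangle\ge0$ on $S$ and $\langle v,s\rangle=0$. Choose $z$ with $\langle v,z\rangle<\langle v,y^0\rangle$, and let $z^i=z+is$ for $i=1,2,\ldots$. No $z^i$ satisfies $z^i\ge_Sy^0$.

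By Lemma 2.1(a), $y^1$ is not Benson proper in $\{y^1,z^1,z^2,\ldots\}$. Its image is therefore not Borwein proper, and Lemma 2.1(b) gives $\inf_i\rho_K(\Phi(z^i)-\Phi(y^1))=0$. If $K$ were amenable, the same would hold with $\rho_F$ in place of $\rho_K$. Adding the relative interior point $\Phi(y^1)-\Phi(y^0)$, we would obtain $\Phi(z^i)-\Phi(y^0)\in F$ for some $i$. This contradicts (2.1). ∎

## 4. REDUCTION TO BENSON'S DEFINITION

We begin with polyhedral cones. The new cone will be an orthant, so by [2, Theorem 3.2] the reduction is in fact to Geoffrion's definition.

THEOREM 4.1. *Let $S=\{y\mid\langle w^j,y\rangle\ge0,\ j=1,\ldots,m\}$ be nontrivial and pointed. Then $K=\mathbf R^m_+$ and*

$$\Phi(y)=\bigl(\arctan\langle w^1,y\rangle,\ldots,\arctan\langle w^m,y\rangle\bigr)$$

*reduce Borwein's definition to Benson's.*

*Proof.* Fix $y$ and let $\Delta=\Phi(y+d)-\Phi(y)$. Write $\asymp$ for equality up to positive factors bounded above and below independently of $d$. The component $\Delta_j$ has the sign of $\langle w^j,d\rangle$, and $|\Delta_j|\asymp\min\{1,|\langle w^j,d\rangle|\}$. The $w^j$ span $\mathbf R^p$ because $S$ is pointed, so $\|\Delta\|\asymp r(d)$.

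Hoffman's error bound [9] gives $\rho_S(d)\asymp\max_j\max\{0,-\langle w^j,d\rangle\}$. Hence $\rho_K(\Delta)\asymp\min\{1,\rho_S(d)\}$. Since $r(d)\le1$, condition (b) of Lemma 2.1 for $y$ in $Y$ is equivalent to condition (a) for $\Phi(y)$ in $\Phi(Y)$. ∎

EXAMPLE. In Benson's example [2], $S=\mathbf R^2_+$, $f$ is the identity, and $X$ consists of the $x\in\mathbf R^2_+$ with $x_1+x_2\le6$ or $\min\{x_1,x_2\}\le2$. The point $(3,3)$ is Borwein proper. It is not Benson proper, because moving to $(2,N)$ gains $N-3$ at a loss of $1$. Under the map of Theorem 4.1 this gain is bounded, and $(3,3)$ becomes proper in Geoffrion's sense. Under the map (3.1), the same move has distance $O(N^{-3/2})$ from the cone (3.2), and $(3,3)$ becomes improper in Borwein's sense.

To prove the converse of Theorem 4.1 we need two lemmas. The first shows that a reduction to Benson's definition brings certain points at infinity to a finite position.

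LEMMA 4.1. *Let $S$ have interior points, and let $(\Phi,K)$ reduce Borwein's definition to Benson's on $D$. Let $y\in\operatorname{int}D$, and let $Z\subseteq S$ be a nonempty set with $\inf_{z\in Z}\rho_S(z-y)>0$. Then $\Phi(Z)$ is bounded, and no $a\in\operatorname{cl}\Phi(Z)$ satisfies $a\ge_K\Phi(y)$.*

*Proof.* By Lemma 2.1(b), $y$ is Borwein proper in $Z\cup\{y\}$. Hence $\Phi(y)$ is Benson proper in the image of this set, and for some $M$,

$$\|a-\Phi(y)\|\le M\rho_K(a-\Phi(y))\quad\text{for all }a\in\operatorname{cl}\Phi(Z).$$

Each such $a$ satisfies $a\ge_K\Phi(0)$, so the right side is at most $M\|\Phi(0)-\Phi(y)\|$. This proves boundedness.

If $a\ge_K\Phi(y)$, the inequality gives $a=\Phi(y)$. For small $s\in S\setminus\{0\}$, the hypotheses also hold for $y-s$, and $a\ge_K\Phi(y-s)$. Thus $a=\Phi(y-s)$ as well, contrary to injectivity. ∎

The second lemma contains all that we use about nonpolyhedral cones. Let $S^*=\{w\mid\langle w,s\rangle\ge0\ \forall s\in S\}$.

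LEMMA 4.2. *Suppose that $S$ is not polyhedral and that $e\in\operatorname{int}S$. Then there are sequences $\{x^j\}$ and $\{g^j\}$ in $S$, with $g^1\le_Sg^2\le_S\cdots$, such that*

$$x^j+g^j\ge_Sje\quad\text{for every }j, \tag{4.1}$$

$$\liminf_{j\to\infty}\rho_S(x^j+g^k-2e)>0\quad\text{for every }k. \tag{4.2}$$

*Proof.* A closed convex set with interior points is the intersection of its tangent half-spaces, that is, of the supporting half-spaces whose boundary is the only supporting hyperplane at some point [14, Theorem 18.8]. Thus $S$ has infinitely many tangent half-spaces. We obtain distinct $w^j\in S^*$ with $\langle w^j,e\rangle=1$, and points $s^j\in S$, such that

$$\{v\in S^*\mid\langle v,s^j\rangle=0\}=\mathbf R_+w^j .$$

The convex cone $S-\mathbf R_+s^j$ has dual cone $\mathbf R_+w^j$, so its closure is the half-space $\langle w^j,\cdot\rangle\ge0$. A convex set contains the interior of its closure. Therefore

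$$\langle w^j,d\rangle>0\ \Longrightarrow\ d+ts^j\in S\text{ for some }t\ge0. \tag{4.3}$$

Since $e\in\operatorname{int}S$, the $w^j$ are bounded, and we may assume that $w^j\to w$. Let $G$ be the face of $S^*$ having $w$ in its relative interior. If infinitely many $w^j$ belonged to $G$, two of them would lie in its relative interior. Each ray $\mathbf R_+w^j$ is a face of $S^*$, so both rays would equal $G$, which is impossible. After discarding finitely many terms and renumbering, no $w^j$ lies in $G$.

It follows that $Nw-w^j\notin S^*$ for every $N>0$. Taking $N=(j+1)2^j$ and normalizing, we find $b^j\in S$ with

$$\langle w^j,b^j\rangle=j+1,\qquad\langle w,b^j\rangle<2^{-j}.$$

Let $g^j=b^1+\cdots+b^j$. Then $\langle w^j,g^j-je\rangle\ge1$, so by (4.3) some $x^j\in\mathbf R_+s^j$ satisfies (4.1). For fixed $k$,

$$\langle w^j,x^j+g^k-2e\rangle=\langle w^j,g^k\rangle-2\ \to\ \langle w,g^k\rangle-2<-1 .$$

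Since $\rho_S(d)\ge-\langle w^j,d\rangle/\|w^j\|$ for all $d$, this proves (4.2). ∎

We now prove the main result. No regularity of $\Phi$ is assumed, and $q$ may be arbitrarily large.

THEOREM 4.2. *Let $S\subseteq\mathbf R^p$ be a nontrivial, pointed, closed convex cone. A reduction of Borwein's definition to Benson's on $\mathbf R^p$ exists if and only if $S$ is polyhedral.*

*Proof.* Sufficiency is Theorem 4.1. Suppose that $(\Phi,K)$ is a reduction and that $S$ is not polyhedral. Restricting $\Phi$ to $\operatorname{span}S$, we may assume that there is an $e\in\operatorname{int}S$. Take $\{x^j\}$ and $\{g^j\}$ from Lemma 4.2.

Let $c\ge0$ and $k\ge1$ be integers. By (4.2), Lemma 4.1 applies to $y=(c+2)e-g^k$ and to a tail $Z$ of the sequence $\{ce+x^j\}$. Hence $\{\Phi(ce+x^j)\}$ is bounded. By a diagonal argument, there is one subsequence of indices $j$ along which

$$a(c)=\lim\Phi(ce+x^j)$$

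exists for all integers $c\ge0$. Lemma 4.1 and (2.1) give

$$a(c)\notin\Phi\bigl((c+2)e-g^k\bigr)+K\quad\text{for all }c,k, \tag{4.4}$$

$$\Phi(ce)\le_Ka(c)\le_Ka(c+1)\quad\text{for all }c. \tag{4.5}$$

The affine hulls of the sets $\Phi(ce+S)$ decrease as $c$ increases. Since $q$ is finite, they equal a fixed affine space $A$ for all $c\ge c_0$. For the same reason, there is a $c_1\ge c_0$ such that

$$a(c)\in\operatorname{aff}\{a(c_0),\ldots,a(c_1)\}\subseteq A\quad\text{for all }c\ge c_0. \tag{4.6}$$

Put $\bar y=(c_1+2)e$ and

$$C=A\cap\bigcup_{k\ge1}\bigl[\Phi(\bar y-g^k)+K\bigr].$$

The sets in this union increase with $k$, so $C$ is convex. It contains $\Phi(\bar y+S)$, whose affine hull is $A$. If $c\ge c_0$ and $j\ge c_1+2$, then (4.1) gives $ce+x^j\ge_S\bar y-g^j$, so $\Phi(ce+x^j)\in C$. Therefore

$$a(c)\in\operatorname{cl}C\quad\text{for all }c\ge c_0. \tag{4.7}$$

On the other hand, $a(c_1)\notin C$ by (4.4). Thus $a(c_1)$ is a boundary point of $C$ in $A$, and there is a nonconstant affine function $u$ on $A$ with

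$$u\ge0\text{ on }C,\qquad u(a(c_1))=0 .$$

This function is increasing. Indeed, if $b,b'\in A$ and $b'\ge_Kb$, then $C+t(b'-b)\subseteq C$ for all $t\ge0$, which forces $u(b')\ge u(b)$.

By (4.5) and (4.7), $0\le u(a(c))\le u(a(c_1))=0$ for $c_0\le c\le c_1$. By (4.6), $u(a(c))=0$ for every $c\ge c_0$.

Now let $z\in\bar y+S$, and choose $c\ge c_0$ with $z\le_Sce$. Then $\Phi(z)\in C$, and $\Phi(z)\le_Ka(c)$ by (4.5). Hence $u(\Phi(z))=0$. Thus $u$ vanishes on $\Phi(\bar y+S)$, and so on all of $A$. This is a contradiction. ∎

Theorem 4.1 can be applied with one new criterion for each facet of $S$, provided $S$ has interior points. No polyhedral cone $K$ does better.

THEOREM 4.3. *Let $S$ be a pointed polyhedral cone with interior points and with $m$ facets. The least $q$ for which Borwein's definition reduces to Benson's with a polyhedral cone $K\subseteq\mathbf R^q$ is $q=m$.*

*Proof.* By Theorem 4.1 we need only show that $q\ge m$. Fix $e\in\operatorname{int}S$. Let $w^1,\ldots,w^m$ be the facet normals, with $\langle w^i,e\rangle=1$, and let $s^i$ lie in the relative interior of the $i$th facet. Thus $\langle w^i,s^i\rangle=0$ and $\langle w^j,s^i\rangle>0$ for $j\ne i$.

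For $c\ge0$, Lemma 4.1 applies to $Z=ce+\mathbf R_+s^i$ and to any $y$ with $\langle w^i,y\rangle>c$. A bounded family which increases with respect to a pointed closed convex cone converges. Hence

$$a^i(c)=\lim_{t\to\infty}\Phi(ce+ts^i)$$

exists. It increases with $c$, and $a^i(c)\ge_K\Phi(ce)$. Let $b^i$ be the average of the points $a^j(0)$ with $j\neq i$.

Given $c$, put $y=(c+1)e-ts^i$, with $t$ so large that $\langle w^j,y\rangle<0$ for all $j\ne i$. For each such $j$ we have $y\le_St's^j$ when $t'$ is large, so $\Phi(y)\le_Ka^j(0)$. Hence $\Phi(y)\le_Kb^i$. Since $\langle w^i,y\rangle>c$, Lemma 4.1 shows that $a^i(c)-b^i\notin K$.

The cone $K$ is defined by finitely many inequalities $u\ge0$ with $u$ linear. Since $a^i(c)$ increases with $c$, one of these functionals, say $u_i$, satisfies

$$u_i(a^i(c))<u_i(b^i)\quad\text{for all }c\ge0. \tag{4.8}$$

Let $\beta_i=\sup_yu_i(\Phi(y))=\lim_{c\to\infty}u_i(\Phi(ce))$. By (4.8), $\beta_i\le u_i(b^i)$. Also $u_i(a^j(0))\le\beta_i$ for every $j$. Since $b^i$ is an average, it follows that $u_i(b^i)=\beta_i$ and

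$$u_i(a^j(0))=\beta_i\quad(j\ne i),\qquad u_i(a^i(0))<\beta_i .$$

Suppose that $\sum_i\alpha_iu_i=0$. Evaluating at $\Phi(ce)$ and letting $c\to\infty$ gives $\sum_i\alpha_i\beta_i=0$. Evaluating at $a^j(0)$ then gives $\alpha_j[u_j(a^j(0))-\beta_j]=0$, so $\alpha_j=0$. Thus $u_1,\ldots,u_m$ are linearly independent, and $q\ge m$. ∎

COROLLARY 4.1. *Let $S$ have interior points. Borwein's definition reduces to Benson's on $\mathbf R^p$ with $K=S$ if and only if $S$ is linearly isomorphic to $\mathbf R^p_+$.*

*Proof.* If such a reduction exists, then $S$ is polyhedral by Theorem 4.2 and has at most $p$ facets by Theorem 4.3. Since $S$ is pointed, its facet normals form a basis. Conversely, compose the map of Theorem 4.1 with a linear isomorphism of $\mathbf R^p_+$ onto $S$. ∎

## 5. PROBLEMS WITH NONNEGATIVE OUTCOMES

The proof of Theorem 4.2 uses the outcomes $\bar y-g^k$, which are not bounded below. In Benson's example all outcomes lie in $S$. For problems of this kind a different class of cones appears.

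A cone $S$ with interior points is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on $\operatorname{int}S$. Orthants, Lorentz cones and cones of positive semidefinite matrices are examples. An *order antimorphism* of $\operatorname{int}S$ is a bijection $\theta$ of $\operatorname{int}S$ onto itself such that $y\le_Sz$ if and only if $\theta(z)\le_S\theta(y)$. We use two known results.

(A) A symmetric cone is the cone of squares of a Euclidean Jordan algebra, and the inversion $y\mapsto y^{-1}$ is both a diffeomorphism and an order antimorphism of its interior (see [5, 10]).

(B) If the interior of a pointed, closed convex cone in $\mathbf R^p$ is nonempty and admits an order antimorphism, then the cone is symmetric (Walsh [15]).

THEOREM 5.1. *Let $S\subseteq\mathbf R^p$ be a pointed, closed convex cone with interior points. There exist a continuous map $\Phi\colon S\to\mathbf R^p$ and a cone $K\subseteq\mathbf R^p$ which reduce Borwein's definition to Benson's on $S$ if and only if $S$ is symmetric. In that case one may take $K=S$ and $\Phi(y)=-(e+y)^{-1}$, where $e$ is the identity of the Jordan algebra.*

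*Proof.* We show that (i) the stated pair is a reduction when $S$ is symmetric, and that (ii) the existence of a reduction forces symmetry.

(i) By (A), $\Phi$ is a diffeomorphism and an order isomorphism of the open set $U=-e+\operatorname{int}S$ onto the open set $U'=-\operatorname{int}S$. Let $y\in Y\subseteq S$, and note that $S\subseteq U$. Then $\Phi$ maps $(Y-S)\cap U$ onto $(\Phi(Y)-S)\cap U'$, and it maps $y+S$ onto $(\Phi(y)+S)\cap U'$. Its derivative at $y$ therefore maps $T(Y-S,y)$ onto $T(\Phi(Y)-S,\Phi(y))$, and $S$ onto $S$.

Hence $y$ is Borwein proper in $Y$ if and only if $\Phi(y)$ is Borwein proper in $\Phi(Y)$. The set $\Phi(Y)$ lies between $-e$ and $0$, so it is bounded, and on it the two definitions agree.

(ii) Let $(\Phi,K)$ be a continuous reduction on $S$ with $q=p$, and let $e$ be any point of $\operatorname{int}S$. We will show that $\Phi(e+\operatorname{int}S)$ is an open order interval.

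By Lemma 2.2 and invariance of domain, $\Phi$ is an open map on $\operatorname{int}S$. Together with continuity and (2.1), this gives, for $y,z\in\operatorname{int}S$,

$$z-y\in\operatorname{int}S\iff\Phi(z)-\Phi(y)\in\operatorname{int}K. \tag{5.1}$$

Write $[y,z]_S=(y+S)\cap(z-S)$ and $(y,z)_S=(y+\operatorname{int}S)\cap(z-\operatorname{int}S)$, and similarly for $K$. For $c>1$, (5.1) gives

$$\Phi\bigl((e,ce)_S\bigr)=\Phi\bigl([e,ce]_S\bigr)\cap\bigl(\Phi(e),\Phi(ce)\bigr)_K .$$

The left side is nonempty and open. Since $[e,ce]_S$ is compact, the right side is relatively closed in the connected set $(\Phi(e),\Phi(ce))_K$. It is therefore the whole of that set, and

$$\Phi(e+\operatorname{int}S)=\bigcup_{c>1}\bigl(\Phi(e),\Phi(ce)\bigr)_K. \tag{5.2}$$

Suppose that $\Phi(ce)$ is unbounded as $c\to\infty$. Then for suitable $c_i\to\infty$,

$$\Phi(c_ie)=\Phi(3e)+N_ik^i,$$

where $N_i\to\infty$ and the $k^i$ are unit vectors of $K$ converging to some $k$. Write $k$ as a sum of nonzero vectors on extreme rays of $K$, and let $v$ be one of the terms. Then $k-v\in K$, and $v\notin\operatorname{int}K$ because $p\ge2$.

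Fix $t>0$ and put $b(t)=\Phi(2e)+tv$. For large $i$ we have $\Phi(c_ie)\ge_K\Phi(3e)+tk^i$, and

$$\Phi(3e)+tk^i-b(t)\ \to\ \Phi(3e)-\Phi(2e)+t(k-v)\in\operatorname{int}K .$$

Also $b(t)-\Phi(e)\in\operatorname{int}K$. By (5.2), $b(t)=\Phi(z(t))$ for some $z(t)\in e+\operatorname{int}S$. By (5.1), $z(t)-2e\notin\operatorname{int}S$. Hence $\rho_S(z(t)-3e)$ is at least the distance from $e$ to the boundary of $S$. Lemma 4.1 now says that $\{b(t)\mid t>0\}$ is bounded, which is false.

Thus $\Phi(ce)$ is bounded and increases to a limit $b$. By (5.2), $\Phi$ is an order isomorphism of $e+\operatorname{int}S$ onto $(\Phi(e),b)_K$. The reflection $a\mapsto\Phi(e)+b-a$ maps this interval onto itself and reverses its order. Consequently

$$\theta(y)=\Phi^{-1}\bigl(\Phi(e)+b-\Phi(e+y)\bigr)-e$$

is an order antimorphism of $\operatorname{int}S$. By (B), $S$ is symmetric. ∎

## 6. CONCLUSION

For a pointed polyhedral domination cone, each of the two definitions is the other applied to transformed criteria. For the orthant, the Borwein proper solutions are exactly Geoffrion's proper solutions for the criteria $\arctan f_j$. For every pointed, closed convex cone which is not polyhedral, Benson's definition is still a special case of Borwein's, but no single transformation to finitely many criteria turns Borwein's definition into Benson's for all problems. In this sense Borwein's definition is strictly the more general of the two.

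We have not determined whether a nonpolyhedral cone $K$ can lower the number $m$ in Theorem 4.3. We also do not know exactly which cones admit a reduction on $S$ when more than $p$ criteria are allowed.
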